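# Learning Low-Rank Input-Layer Updates of Deep Networks from O(d) Gaussian Samples via Alternation

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Low-Rank Adaptation (LoRA) can be aggregated exactly by training the up- and down-projections in turn, as RoLoRA does. Beyond linearized models, efficient recovery of a planted update has been established only for particular shallow architectures. We study a teacher obtained from a pretrained network by a rank-$k$ update of its input layer, with Gaussian inputs in $\mathbb R^d$ and no skip connection around that layer. The rest of the network may be any Lipschitz map with a bounded number of outputs, or a smooth network of bounded depth and weight norms with any width and output dimension.

We prove that if the update has norm at most $\theta<1$ relative to the pretrained weights, then three exactly aggregated rounds find a rank-$k$ adapter with squared error $\epsilon$. The protocol uses $O(d)$ samples and $O(d)$ passes through the network. The hidden constant is very large and depends on $k$, $\theta$, $\epsilon$ and the regularity of the network, but not on its size. The threshold $1$ cannot be raised by statistical query learners: above it, no fixed polynomial in $d$ bounds their complexity. For a noiseless, smooth and identifiable model, RoLoRA started from our adapter converges exponentially to the exact update. From the standard initialization it can fail to move at all.

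## 1 Introduction

LoRA [2] finetunes a weight matrix by adding the product of two thin factors, a down-projection and an up-projection. This product is awkward in federated learning, because averaging the factors does not average the products. FFA-LoRA [3] restores exact aggregation by never training the down-projection. RoLoRA, due to Chen et al. [1], trains one factor per round. For a rank-one linear teacher with Gaussian inputs, they prove that alternation finds the teacher and that freezing does not. They leave nonlinear models open.

Behind this lies a more basic question: *can any efficient algorithm find a planted low-rank update of a general network?* When the pretrained weights are zero, the problem contains the learning of single-index models, whose statistical query complexity can be an arbitrarily high power of $d$ [15]. Known positive results avoid this barrier through calculations for a specific architecture.

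We show that, for the input layer, the pretrained weights remove the barrier with almost no conditions on the architecture. The pretrained layer adds a known Gaussian signal to the output of the adapter. This signal acts like dither in a quantizer: it moves the unknown update across the nonlinearity and makes it visible in first-order correlations.

Two difficulties remain. The teacher depends on all input directions, so it is not a low-dimensional function. Also, both factors of the update are high-dimensional. Alternation handles both. The up-projection can be confined to a bounded list without knowing the down-projection. Once it is frozen, the relevant statistics of the network depend on only a few directions, and the down-projection can be estimated.

### 1.1 Main Contributions

All results concern Gaussian inputs and a single adapted layer, through which the whole input passes.

- **Learning general networks.** We give a three-round protocol, AltSpan. For networks that are Lipschitz and have noise-stable increments, it learns every bounded rank-$k$ update that keeps the new pre-activations positively correlated with the old ones, by a fixed margin. For fixed rank, accuracy and regularity it needs $O(d)$ samples, which is optimal in $d$ (Theorem 4.7).
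- **Exact recovery with RoLoRA.** If the model is also noiseless, smooth and identifiable, RoLoRA with one gradient step per round converges exponentially from the output of AltSpan (Theorem 4.9). Some change to the standard initialization is necessary (Proposition 2.1).
- **A threshold for finetuning.** The correlation condition holds whenever the relative norm of the update is at most $\theta<1$. For every $\theta>1$, statistical query learners need arbitrarily high powers of $d$ (Theorem 4.10).

### 1.2 Notations

Vectors are columns. An adapter is $BA^\top$, with down-projection $A\in\mathbb R^{d\times k}$ and up-projection $B\in\mathbb R^{p\times k}$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|Z\|_q=(\mathbb E\|Z\|^q)^{1/q}$. The orthogonal projector onto $V$ is $P_V$, and $P_V^\perp=I-P_V$.

For a Lipschitz map $F$, the Jacobian $J$ exists almost everywhere, and $D_tF(h)=F(h+t)-F(h)$. A *$\tau$-pair* is $(h,h')$ with $h'=\sqrt{1-\tau^2}\,h+\tau g$, where $h$ and $g$ are independent standard Gaussian vectors.

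## 2 Preliminaries and Related Works

### 2.1 LoRA in a Nonlinear Network

The pretrained network is $x\mapsto F(W_0x)$. Here $W_0\in\mathbb R^{p\times d}$ has full row rank, and $F:\mathbb R^p\to\mathbb R^c$ comprises all later layers. We absorb $(W_0W_0^\top)^{1/2}$ into $F$ and assume $W_0W_0^\top=I_p$. Updates are therefore measured relative to $W_0$: in the original coordinates, $\|\Delta\|\le\theta$ means $\Delta\Delta^\top\preceq\theta^2W_0W_0^\top$.

Write $f_\Theta(x)=F((W_0+\Theta)x)$. The data are independent copies of
$$x\sim N(0,I_d),\qquad y=f_\Delta(x)+\nu,\qquad \mathbb E[\nu\mid x]=0. \tag{1}$$
The unknown update is $\Delta=B^*A^{*\top}$, where $A^*$ has $k$ orthonormal columns. The learner knows $W_0$, and can evaluate $F$ and multiply vectors by $J$ and $J^\top$. We call each such operation a *pass*.

### 2.2 Guarantees for LoRA

Federated analyses for general losses, such as [10, 11], give stationarity. Landscape results such as [9] treat the linearized network.

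The closest work is by Dayi and Chen [4]. They show that online SGD learns a rank-one update of a two-layer network, at a cost that does not depend on the information exponent of the activation. Their assumptions include a down-projection orthogonal to the pretrained weights. Other analyses cover a single ReLU layer [5], single-index models [6], one missing neuron in a two-layer network [7], and a solvable attention model [8].

To our knowledge, no earlier result gives a fixed polynomial bound in $d$ for general downstream networks. Our generality has a price. Those works analyze ordinary gradient methods, and [4] allows the norm of the update to grow with the width. AltSpan searches over a large, dimension-free list, and we keep the norm bounded.

### 2.3 Learning Functions of Few Directions

Our guarantee has the fixed-parameter form of Chen, Klivans and Meka [12], who learn ReLU networks of bounded size. We borrow three ideas.

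- Diakonikolas et al. [13] reduce dimension using second moments of gradients. They query the target, whereas we can query only the pretrained network.
- Cornacchia, Mikulincer and Mossel [14] show that a random input shift restores the first Hermite coefficient of a single-index model. Our dither lemma uses this mechanism, with the shift supplied by the pretrained layer.
- Our first round is a randomized range finder [16].

### 2.4 Gradients at the Pretrained Weights Can Vanish

The linear theorem of [1] has no verbatim nonlinear extension.

**Proposition 2.1.** *For every $\theta>0$ there is a noiseless instance of (1), with $k=p=c=1$, $\|\Delta\|=\theta$, and $F,F'$ Lipschitz, such that $\|f_0-f_\Delta\|_2>0$ but the gradient of $\|y-f_\Theta(x)\|^2$ at $\Theta=0$ vanishes on every sample.*

On this instance LoRA, FFA-LoRA, RoLoRA and full finetuning never leave the zero update, for any sample size and any number of local gradient steps.

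## 3 AltSpan Framework

We use three independent batches of $n$ samples. They may be spread over the clients in any way, including by label. The parameters are $\tau,\eta\in(0,1)$, integers $r,T$, and a finite set $\mathcal Z\subset\mathbb R^k$.

For a subspace $V$, consider the matrices with $k$ columns, range in $V$ and norm at most $M$. Let $\mathrm{Net}(V,M)$ be an $\eta$-net of this set in operator norm. Its size is bounded in terms of $k,M,\eta$ and $\dim V$. Below, $M$ is a known bound on $\|\Delta\|$.

**Round 1: the up-projection.** For each sample in the first batch, the client completes $h=W_0x$ to a $\tau$-pair $(h,h')$, draws $\omega\sim N(0,I_r)$, and contributes
$$J(h')^\top\,(y-F(h))\,\omega^\top\in\mathbb R^{p\times r}. \tag{2}$$
Let $V_1$ be the range of the sum. For $j=1,\dots,T$, the server draws $r$ synthetic $\tau$-pairs $(h_i,h_i')$ and sets
$$V_{j+1}=V_j+\sum_{i\le r}J(h_i')^\top J(h_i)\,V_j .$$
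It forms the list $\mathcal B=\bigcup_{j\le T+1}\mathrm{Net}(V_j,M)$.

**Round 2: the down-projection.** For each $B\in\mathcal B$, let
$$q_B(x;z,z')=\|F(W_0x+Bz)-F(W_0x+Bz')\|^2 .$$
The server draws $r$ synthetic Gaussian inputs $x_i$ and sets
$$U_B=\operatorname{range}(W_0^\top B)+\operatorname{span}\{\nabla_xq_B(x_i;z,z'):\ i\le r,\ z,z'\in\mathcal Z\}.$$
If $U_B$ has codimension less than $k$, it is replaced by $\mathbb R^d$.

For each $A\in\mathrm{Net}(U_B,1)$, put $\Sigma_A=(I_k-A^\top A)^{1/2}$. Each sample in the second batch, with its own $\xi\sim N(0,I_k)$, contributes
$$\big\|y-F\big(W_0x+B(A^\top x+\Sigma_A\xi)\big)\big\|^2\;x\xi^\top\in\mathbb R^{d\times k}. \tag{3}$$
Let $G_{B,A}$ be the average.

**Round 3: selection.** The *candidates* are all adapters $BA'^\top$ with $A'\in\mathrm{Net}(U_B+\operatorname{range}G_{B,A},\,1)$, over all pairs $(B,A)$ above. The clients report the squared loss of each candidate on the third batch. The server returns the candidate $\hat\Delta$ with the smallest total.

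**Relation to LoRA gradients.** Up to a scalar, (2) is the gradient in $B$ at $B=0$, with noise in the bottleneck and the backward pass taken at a perturbed point. For smooth $F$, integration by parts shows that the mean of (3) is the gradient in $A$, multiplied by $\Sigma_A$. Here $B$ and the injected noise are held fixed.

**Computation and Communication Cost.** Every message is a sum over samples. Aggregation is therefore exact, and the output does not depend on the partition. For fixed parameters, all subspaces and lists have bounded size. Each client exchanges $O(d)$ numbers. The total work is $O(n)$ passes and multiplications by $W_0$ or $W_0^\top$, plus $O(nd)$ arithmetic operations.

## 4 Analysis

We first analyze AltSpan, then use it to initialize RoLoRA, and finally give lower bounds. All proofs are in the Appendix. Throughout, $L,M\ge1$ and $0<\gamma\le1$.

### 4.1 Learning Both Projections in a General Network

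**Assumption 4.1 (Regularity).** $F$ is $L$-Lipschitz and $\mathbb E[\|\nu\|^4\mid x]\le L^4$. For all $t\in\mathbb R^p$ and $\tau\in(0,1)$, a $\tau$-pair satisfies
$$\mathbb E\|D_tF(h)-D_tF(h')\|^2\le L^2\tau\,(1+\|t\|^2). \tag{4}$$

The stability condition (4) is automatic in the following cases.

**Proposition 4.2.** *The conditions on $F$ hold for:*

*(a) every $L_0$-Lipschitz map into $\mathbb R^c$, with $L$ depending only on $L_0$ and $c$;*

*(b) feedforward or residual networks whose coordinatewise activations have bounded first and second derivatives, with $L$ depending only on these bounds, the depth and the operator norms of the weights;*

*(c) $F(h)=W_2\,\mathrm{ReLU}(W_1h+b)$, with $L$ depending only on $\|W_1\|\,\|W_2\|$.*

**Assumption 4.3 (Alignment).** $\|\Delta\|\le M$, and $v^\top(W_0+\Delta)W_0^\top v\ge\gamma\|v\|^2$ for all $v\in\mathbb R^p$.

The left side of the last inequality is the covariance of the new and old pre-activations in direction $v$. The assumption holds with $\gamma=1-\theta$ whenever $\|\Delta\|\le\theta<1$. It also holds with $\gamma=1$, for any bounded update, in the orthogonal case $W_0A^*=0$.

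**Definition 4.4.** A matrix $B$ is *$\eta$-good* if $\|B\|\le M$,
$$\|f_{BA^{*\top}}-f_\Delta\|_2\le2L\sqrt k\,\eta,$$
and $v^\top(W_0+BA^{*\top})W_0^\top v\ge\frac\gamma2\|v\|^2$ for all $v\in\operatorname{range}B$.

**Results.** Assumptions 4.1 and 4.3 are in force in both lemmas. The first shows that a number of samples independent of $d$ suffices to list the up-projection.

**Lemma 4.5.** *For $0<\eta\le\gamma/2$ and $\delta\in(0,1)$, there are $\tau,T,r_1$, depending only on $k,L,M,\gamma,\eta,\delta$, with the following property. If $n\ge r\ge r_1$, then with probability at least $1-\delta$ the list $\mathcal B$ contains an $\eta$-good matrix.*

**Lemma 4.6.** *For $\epsilon,\delta\in(0,1)$, there are $\eta\le\gamma/2$, $\mathcal Z$, $r_2$ and $C$, depending only on $k,L,M,\gamma,\epsilon,\delta$, with the following property. Suppose $\mathcal B$ contains an $\eta$-good matrix, $r\ge r_2$ and $n\ge Cd$. Then with probability at least $1-2\delta$, some candidate $\Theta$ has $\|f_\Theta-f_\Delta\|_2^2\le\epsilon/2$.*

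**Theorem 4.7 (Learning a low-rank update).** *Let Assumptions 4.1 and 4.3 hold in model (1), and let $\epsilon,\delta\in(0,1)$. There are parameters for AltSpan and a constant $C$, all depending only on $k,L,M,\gamma,\epsilon,\delta$, such that for $n\ge Cd$ the output has rank at most $k$ and satisfies*
$$\mathbb E_x\|f_{\hat\Delta}(x)-f_\Delta(x)\|^2\le\epsilon$$
*with probability at least $1-\delta$.*

The theorem needs no identifiability, incoherence, singular value gap or condition on Hermite coefficients.

**Remark 4.8.** Linear dependence on $d$ is necessary. Take $p=1$, $F(h)=h$, and $\Delta$ uniform on the sphere of radius $1/2$. Any $d/2$ samples leave a component of mean squared norm at least $1/8$ undetermined, even in sign.

For fixed $k,L,M,\gamma,\delta$, our proof needs $e^{O(1/\epsilon)}d$ samples plus a number independent of $d$. Its bound on the list size is triply exponential in $1/\epsilon$. The theorem settles the dependence on dimension and network size, and it does not give a practical algorithm.

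### 4.2 Exact Recovery with RoLoRA

Let $\hat{\mathcal L}(\Theta)=\frac1{2n}\sum_i\|f_\Theta(x_i)-y_i\|^2$ on a fourth batch, which is reused in every round. With one gradient step per round and clients weighted by sample size, RoLoRA is the iteration
$$B_{t+1}=B_t-s\,\nabla\hat{\mathcal L}(B_tA_t^\top)A_t,\qquad A_{t+1}=A_t-s\,\nabla\hat{\mathcal L}(B_{t+1}A_t^\top)^\top B_{t+1}. \tag{5}$$

**Theorem 4.9 (Convergence of RoLoRA for nonlinear networks).** *Let Assumptions 4.1 and 4.3 hold with $\nu=0$, and let $J$ be $L$-Lipschitz. Suppose that for some $\kappa>0$ we have $\sigma_k(\Delta)\ge\kappa$ and*
$$\|f_\Theta-f_\Delta\|_2\ge\kappa\|\Theta-\Delta\|_F\quad\text{whenever }\operatorname{rank}\Theta\le k,\ \|\Theta\|\le2M. \tag{6}$$
*There are $\epsilon,s,c_0,C>0$, depending only on $k,L,M,\gamma,\kappa,\delta$, with the following property. Let $n\ge Cd$, and start (5) from the factors returned by AltSpan at accuracy $\epsilon$. Then, with probability at least $1-\delta$,*
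$$\|B_tA_t^\top-\Delta\|_F\le Ce^{-c_0t}\qquad\text{for all }t\ge0.$$

Thus $O(d)$ samples give any target accuracy, in a number of rounds logarithmic in that accuracy. The linear model of [1] is a special case, since one may add a known multiple of $x$ to its labels. The instance of Proposition 2.1 also satisfies these hypotheses.

### 4.3 The Threshold at Relative Norm One

A statistical query learner knows $F$ and $W_0$. It adaptively submits $N$ functions $\phi(x,y)\in[-1,1]$ and receives each mean up to an adversarial error $t$. We say it *succeeds* if, on every instance, it outputs $\hat f$ with $\|\hat f-f_\Delta\|_2^2\le\epsilon$ with probability at least $2/3$.

**Theorem 4.10 (Lower bounds).** *Let $k=p=c=1$, with labels in $\{\pm1\}$.*

*(a) For every $\theta>1$ and integer $a\ge1$, there are a smooth compactly supported $F$ and $\epsilon>0$ such that succeeding on all updates of norm $\theta$ requires $N/t^2=\Omega(d^{a})$.*

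*(b) For $F(h)=\cos(\omega h)$ and $\epsilon=1/4$, succeeding on all updates of norm $1/2$ requires $N/t^2\ge\frac13e^{\min(\omega^2,\,d-1)/8}-4$.*

The instances in (a) have alignment exactly zero. Part (a) also explains why we exclude a skip connection around the adapted layer. Such a connection lets the network subtract $W_0x$, and the same hard targets then arise from arbitrarily small updates. Part (b) shows that, for these learners, some exponential dependence on the Lipschitz constant is unavoidable.

## 5 Conclusion

With Gaussian inputs, a low-rank update of the input layer that is smaller than the pretrained weights can be learned in three exactly aggregated rounds. This holds for every network satisfying Assumption 4.1, with $O(d)$ samples at fixed rank and accuracy. The two projections play different roles. A bounded number of samples confines the up-projection to a bounded list, and the cost in $d$ comes from the down-projection.

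**Limitations and Future Works.** We do not treat non-Gaussian inputs, several adapted layers, or the boundary case $\theta=1$. The ReLU experiment in [1] has no pretrained weights and so lies outside our assumptions. The most useful next step would be to replace the exhaustive search by a practical procedure.

# Appendix

Throughout, $K$ denotes a constant depending only on $k,L,M,\gamma$, which may change from line to line. We write $h=W_0x$ and $z^*=A^{*\top}x\sim N(0,I_k)$.

## A1 Auxiliary

**Gaussian shifts.** For a standard Gaussian vector $g$ and a fixed vector $a$, a change of measure and Cauchy–Schwarz give
$$\mathbb E|\psi(g+a)|\le e^{\|a\|^2/2}\,\|\psi(g)\|_2. \tag{7}$$

**Rounding.** For $\alpha>0$, let $\mathcal Z_\alpha\subset\mathbb R^k$ be an $\alpha/2$-net of a sufficiently large ball, containing $0$. Let $[z]$ be a nearest point of $\mathcal Z_\alpha$ to $z$. Then $\|z-[z]\|\le\|z\|$ everywhere, and
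$$\|Z-[Z]\|_4\le\alpha\quad\text{for every centered Gaussian }Z\text{ with covariance}\preceq I_k. \tag{8}$$

**Lemma A1 (Sampled spans).** *Let $Y$ be a random matrix with $\mathbb E\|Y\|_F^4\le b^2$, and let $Y_i$ be independent copies. Let $V$ be either*

*(i) the sum of the ranges of $Y_1,\dots,Y_r$; or*

*(ii) when $Y$ is a vector, the range of $G=\sum_{i\le n}Y_i\omega_i^\top$, with $n\ge r$ and independent $\omega_i\sim N(0,I_r)$.*

*With probability at least $1-\delta$, every unit vector $e\perp V$ satisfies $e^\top\mathbb E[YY^\top]e\le2b/\sqrt{\delta r}$.*

*Proof.* Let $\Sigma=\mathbb EYY^\top$ and $\Sigma_n=\frac1n\sum_{i\le n}Y_iY_i^\top$, so that $\mathbb E\|\Sigma_n-\Sigma\|_F^2\le b^2/n$. Put $\hat\Sigma=\Sigma_r$ in case (i) and $\hat\Sigma=GG^\top/(nr)$ in case (ii).

In case (ii), the columns of $G/\sqrt n$ are conditionally independent $N(0,\Sigma_n)$. Hence $\hat\Sigma$ has conditional mean $\Sigma_n$, and
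$$\mathbb E\|\hat\Sigma-\Sigma_n\|_F^2\le\tfrac2r\,\mathbb E(\operatorname{tr}\Sigma_n)^2\le2b^2/r.$$
In both cases $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le3b^2/r$, and $e^\top\hat\Sigma e=0$ for $e\perp V$. Markov's inequality finishes the proof. ∎

The next lemma says that, under dither, directions with a small first Hermite coefficient can be deleted.

**Lemma A2 (Dither).** *Let $F$ be $L$-Lipschitz, and let $\Gamma\in\mathbb R^{p\times k}$ have norm at most $M$. Let $u$ be a centered Gaussian vector with covariance $\succeq\varsigma^2\Gamma\Gamma^\top$, where $0<\varsigma\le1$. Let $\zeta\sim N(0,I_k)$ be independent of $u$. Define*
$$\Lambda(u)=\mathbb E_\zeta[F(u+\Gamma\zeta)\zeta^\top],\qquad S=\mathbb E[\Lambda(u)^\top\Lambda(u)],\qquad \rho=\frac{\varsigma^2}{1+\varsigma^2}.$$
*Let $\Pi$ project onto the eigenvectors of $S$ with eigenvalue greater than $\mu>0$. For every integer $m\ge1$,*
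$$\mathbb E\|F(u+\Gamma\zeta)-F(u+\Gamma\Pi\zeta)\|^2\le8k\rho^{-k/2}\Big(\mu\rho^{-m}+\frac{L^2M^2}m\Big). \tag{9}$$

*Proof.* Rotate $\mathbb R^k$ so that $S$ is diagonal, and let $I=\{j:S_{jj}\le\mu\}$. By the covariance bound, we may write $u=\chi+\varsigma\Gamma\zeta'$, with $\chi,\zeta',\zeta$ independent and $\zeta'$ standard Gaussian. Then $F(u+\Gamma\zeta)=H(\omega)$, where
$$H(w)=F\big(\chi+\sqrt{1+\varsigma^2}\,\Gamma w\big),\qquad \omega=\sqrt\rho\,\zeta'+\sqrt{1-\rho}\,\zeta .$$
Given $\chi$, expand $H=\sum_aH_a\mathsf h_a$ in orthonormal Hermite polynomials, and let $w_a=\mathbb E_\chi\|H_a\|^2$. The Lipschitz bound gives
$$\sum_a|a|\,w_a=\mathbb E\|\nabla H\|_F^2\le2kL^2M^2.$$

By integration by parts and Mehler's formula, the $j$-th column of $\Lambda(u)$ is
$$\sqrt{1-\rho}\;\mathbb E_\zeta\,\partial_jH(\omega)=\sqrt{1-\rho}\sum_a\sqrt{a_j}\,\rho^{(|a|-1)/2}H_a\,\mathsf h_{a-e_j}(\zeta').$$
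Thus $S_{jj}=(1-\rho)\sum_aa_j\rho^{|a|-1}w_a$. Splitting at degree $m$ and using $1-\rho\ge1/2$, we get
$$\upsilon:=\sum_{a:\,a_I\neq0}w_a\le2k\mu\rho^{-m}+\frac{2kL^2M^2}m .$$

Let $\bar H$ be the Gaussian average of $H$ over the coordinates in $I$. Then $\|H(\omega)-\bar H(\omega)\|_2^2=\upsilon$.

Next, $F(u+\Gamma\Pi\zeta)=H(\omega^0)$, where $\omega^0=\sqrt\rho\,\zeta'+\sqrt{1-\rho}\,\Pi\zeta$. This vector agrees with $\omega$ outside $I$, so $\bar H(\omega^0)=\bar H(\omega)$. Its coordinates in $I$ have variance $\rho$, so its density is at most $\rho^{-k/2}$ times the standard Gaussian density. Therefore $\|H(\omega)-H(\omega^0)\|_2\le(1+\rho^{-k/4})\sqrt\upsilon$, which gives (9). ∎

## A2 Proof of Lemma 4.5

Let $P_j=P_{V_j}$ and $R=f_\Delta(x)-F(h)$, so that $\|R\|\le LM\|z^*\|$.

**What the spans capture.** Apply Lemma A1(ii) to $Y=J(h')^\top(R+\nu)$. The noise is conditionally centered, so it can only increase second moments. Conditionally on $V_j$, also apply Lemma A1(i) to $Y=J(h')^\top J(h)P_jB^*$. The sampled copies of this matrix have ranges in $V_{j+1}$.

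Let $\lambda=K\sqrt{(T+1)/(\delta r)}$. With probability at least $1-\delta$, for all $j\le T$, $e\perp V_{j+1}$ and $z\in\mathbb R^k$,
$$\mathbb E\langle J(h')e,R\rangle^2\le\lambda\|e\|^2,\qquad \mathbb E\langle J(h')e,\,J(h)P_jB^*z\rangle^2\le\lambda\|e\|^2\|z\|^2. \tag{10}$$
Fix subspaces for which (10) holds. From now on, expectations are over a fresh sample.

The subspaces are nested, so some $j\le T$ satisfies
$$\|(P_{j+1}-P_j)B^*\|_F^2\le kM^2/T.$$
For $z\in\mathbb R^k$, write $t=B^*z$, $t_0=P_jt$, $t_1=P_{j+1}t$ and $e=t-t_1$. Define
$$X(h,z)=F(h+t)-F(h+t_1),\qquad \phi(z)=\langle X(h,z),\,R-D_{t_0}F(h)\rangle .$$
The quantity to bound is $X(h,z^*)=f_\Delta(x)-f_{P_{j+1}\Delta}(x)$. At $z=z^*$, the second argument of the inner product equals $X(h,z^*)+F(h+t_1)-F(h+t_0)$. Hence
$$\mathbb E\|X(h,z^*)\|^2\le\mathbb E\phi(z^*)+K/\sqrt T. \tag{11}$$

**Deterministic $z$.** Let $\phi'(z)$ be $\phi(z)$ with $X(h',z)$ in place of $X(h,z)$. Since $X=D_tF-D_{t_1}F$, condition (4) and Cauchy–Schwarz give
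$$\mathbb E|\phi(z)-\phi'(z)|\le K(1+\|z\|)^2\sqrt\tau .$$
By the theorems of Rademacher and Fubini, almost surely
$$\phi'(z)=\int_0^1\langle J(h'+t_1+se)e,\,R\rangle\,ds-\int_0^1\!\!\int_0^1\langle J(h'+t_1+se)e,\;J(h+s't_0)t_0\rangle\,ds\,ds'.$$

The two integrands are Gaussian shifts of the two variables in (10). Recall that $h'=\sqrt{1-\tau^2}\,h+\tau g$.

- The first integrand shifts $g$ by $(t_1+se)/\tau$ and leaves $x$ fixed.
- The second shifts $h$ by $s't_0$, and $g$ by $(t_1+se-\sqrt{1-\tau^2}\,s't_0)/\tau$.

Each total shift has squared norm at most $5M^2\|z\|^2/\tau^2$. By (7) and (10),
$$\mathbb E|\phi'(z)|\le K(1+\|z\|)^2\exp\!\big(3M^2\|z\|^2/\tau^2\big)\sqrt\lambda .$$

**Random $z$.** The Lipschitz bound on $F$ gives $|\phi(z^*)-\phi([z^*])|\le K\|z^*\|\,\|z^*-[z^*]\|$. Also $|\phi([z^*])|\le\sum_{z\in\mathcal Z_\alpha}|\phi(z)|$. With (8) and (11), this yields
$$\|f_\Delta-f_{P_{j+1}\Delta}\|_2^2\le\frac K{\sqrt T}+K\alpha+K\sum_{z\in\mathcal Z_\alpha}(1+\|z\|)^2\Big(\sqrt\tau+\exp\!\big(3M^2\|z\|^2/\tau^2\big)\sqrt\lambda\Big).$$
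Choose $T$ and $\alpha$, then $\tau$, then $r_1$, so that the right side is at most $\eta^2$ for all $r\ge r_1$.

Take $B\in\mathrm{Net}(V_{j+1},M)$ within $\eta$ of $P_{j+1}B^*$. Then $\|f_{BA^{*\top}}-f_\Delta\|_2\le(1+L\sqrt k)\eta$. For $v\in\operatorname{range}B\subset V_{j+1}$ we have $v^\top P_{j+1}\Delta=v^\top\Delta$. Assumption 4.3 therefore gives
$$v^\top(W_0+BA^{*\top})W_0^\top v\ge(\gamma-\eta)\|v\|^2.$$
So $B$ is $\eta$-good. ∎

## A3 Proof of Lemma 4.6

Condition on Round 1 and fix an $\eta$-good $B\in\mathcal B$. Write $q=q_B$ and $U=U_B$, and take $\mathcal Z=\mathcal Z_\alpha$. If $U=\mathbb R^d$, some candidate has $\|A'-A^*\|\le\eta$, which suffices for small $\eta$. We may therefore assume that $U$ has codimension at least $k$.

**Decoupling.** We have $\|\nabla_xq(x;z,z')\|\le4L^2M\|z-z'\|$. Apply Lemma A1(i) to the matrix whose columns are these gradients, for $z,z'\in\mathcal Z$. With probability at least $1-\delta$,
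$$\sum_{z,z'\in\mathcal Z}\mathbb E\langle e,\nabla_xq(x;z,z')\rangle^2\le\lambda\qquad\text{for all unit }e\perp U.$$
Here $\lambda\to0$ as $r\to\infty$, at a rate depending only on $\mathcal Z,L,M,\delta$. Fix such a $U$.

Let $E\perp U$ be a subspace of dimension at most $k+1$. Let $\tilde x$ be $x$ with its component in $E$ resampled independently. The Gaussian Poincaré inequality on $E$ gives
$$\sum_{z,z'\in\mathcal Z}\|q(x;z,z')-q(\tilde x;z,z')\|_2^2\le2(k+1)\lambda .$$
Rounding $z$ and $z'$ changes $q$ by at most $K(\|z\|+\|z'\|)(\|z-[z]\|+\|z'-[z']\|)$, uniformly in $x$. Let $Z,Z'$ be centered Gaussian vectors with covariances $\preceq I_k$, possibly dependent on $x$. Then (8) yields
$$\|q(x;Z,Z')-q(\tilde x;Z,Z')\|_2\le\beta:=K\alpha+\sqrt{2(k+1)\lambda}. \tag{12}$$

**The pretrained layer supplies dither.** Let $A_\circ=P_UA^*$ and $\Sigma=\Sigma_{A_\circ}$. The polar decomposition gives $A^*=A_\circ+Q\Sigma$, where $Q$ has $k$ orthonormal columns orthogonal to $U$. Suppose $E\supset\operatorname{range}Q$, and set
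$$\zeta=Q^\top x,\qquad \Gamma=B\Sigma,\qquad \tilde W=W_0+BA_\circ^\top,\qquad u=\tilde W\tilde x .$$
Then $u$ is independent of $P_Ex$, and $z^*=A_\circ^\top x+\Sigma\zeta$. Since $A_\circ^\top x=A_\circ^\top\tilde x$,
$$W_0\tilde x+B(A_\circ^\top x+\Sigma w)=u+\Gamma w\qquad\text{for all }w\in\mathbb R^k. \tag{13}$$

Let $P$ project onto $\operatorname{range}B$, and put $D=\tilde WW_0^\top P$. Because $U$ contains the range of $W_0^\top B$, we have $D=(W_0+BA^{*\top})W_0^\top P$. Thus $D$ maps $\operatorname{range}B$ into itself. By Definition 4.4, its singular values on that space are at least $\gamma/2$. The matrix $W_0^\top PW_0$ is an orthogonal projector, so
$$\operatorname{Cov}(u)=\tilde W\tilde W^\top\succeq DD^\top\succeq\tfrac{\gamma^2}4P\succeq\big(\tfrac\gamma{2M}\big)^2\,\Gamma\Gamma^\top .$$

Lemma A2 therefore applies with $\varsigma=\gamma/(2M)$. Choose $m=O(1/\epsilon)$, and then $\mu=e^{-O(1/\epsilon)}$, so that the right side of (9) is at most $\epsilon/16$. This choice does not depend on $B$, $U$ or $\eta$. Let $S$ and $\Pi$ be as in that lemma.

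**The aggregated message.** Choose $A\in\mathrm{Net}(U,1)$ within $\eta$ of $A_\circ$, and let $G=G_{B,A}$. The matrix square root is $\frac12$-Hölder in operator norm, so $\|\Sigma_A-\Sigma\|\le\sqrt{2\eta}$.

The label noise does not affect $\mathbb EG$, because $\mathbb E[\nu\mid x]=0$ and $\mathbb E\xi=0$. Hence $\mathbb EG=\mathbb E[\|v_1\|^2x\xi^\top]$, where
$$v_1=f_\Delta(x)-F\big(h+B(A^\top x+\Sigma_A\xi)\big).$$
Put $z^\circ=A_\circ^\top x+\Sigma\xi$ and $v_2=F(h+Bz^*)-F(h+Bz^\circ)$. Then $\|v_2\|^2=q(x;z^*,z^\circ)$ and $\|v_1-v_2\|_2\le K\sqrt\eta$. Both vectors have sixth moments at most $K$, so
$$\mathbb E\big(\|v_1\|^2-\|v_2\|^2\big)^2\le\mathbb E\big[\|v_1-v_2\|\,(\|v_1\|+\|v_2\|)^3\big]\le K\sqrt\eta .$$

Fix a unit vector $e\perp U$, and take $E=\operatorname{range}Q+\mathbb Re$. Every scalar variable $\psi$ satisfies $\|\mathbb E[\psi\,(e^\top x)\,\xi]\|\le\|\psi\|_2$. By (12) and (13), the row $e^\top\mathbb EG$ is therefore within $K\eta^{1/4}+\beta$ of
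$$\mathbb E\big[\|F(u+\Gamma\zeta)-F(u+\Gamma\xi)\|^2\,(e^\top x)\,\xi^\top\big]=-2\,e^\top QS .$$
To verify this identity, first use $\mathbb E[e^\top x\mid u,\zeta,\xi]=e^\top Q\zeta$. Then expand the square. Only the cross term survives, since $u,\zeta,\xi$ are independent and $\zeta,\xi$ are centered.

Each summand (3) has mean squared Frobenius norm at most $Kd$. By Markov's inequality, with probability at least $1-\delta$,
$$\|P_U^\perp G+2QS\|\le\epsilon':=K\eta^{1/4}+\beta+\sqrt{Kd/(\delta n)}. \tag{14}$$

**A good candidate.** Let $U^+=U+\operatorname{range}G$ and $A^\sharp=A_\circ+Q\Pi\Sigma$. We have $\|A^\sharp\|\le1$, because $A^{\sharp\top}A^\sharp=A_\circ^\top A_\circ+\Sigma\Pi\Sigma\preceq I$.

By (14), $\|P_{U^+}^\perp QS\|\le\epsilon'/2$. Since $S\succeq\mu I$ on the range of $\Pi$, it follows that $\|P_{U^+}^\perp Q\Pi\|\le\epsilon'/\mu$. Hence some $A'\in\mathrm{Net}(U^+,1)$ is within $\eta+\epsilon'/\mu$ of $A^\sharp$.

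By (12), (13) and Lemma A2,
$$\|f_{BA^{\sharp\top}}-f_{BA^{*\top}}\|_2^2=\mathbb E\,q(x;z^*,A^{\sharp\top}x)\le\beta+\mathbb E\|F(u+\Gamma\zeta)-F(u+\Gamma\Pi\zeta)\|^2\le\beta+\epsilon/16 .$$
Altogether,
$$\|f_{BA'^\top}-f_\Delta\|_2\le K(\eta+\epsilon'/\mu)+\sqrt{\beta+\epsilon/16}.$$
The number $\mu$ is already fixed. Choose $\eta$ and $\alpha$, then $r_2$, then $C$, so that the right side is at most $\sqrt{\epsilon/2}$. ∎

## A4 Proof of Theorem 4.7

Use both lemmas with $\delta/4$. Take $\eta,\mathcal Z,r_2$ from Lemma 4.6, then $\tau,T,r_1$ from Lemma 4.5, and set $r=\max(r_1,r_2)$. With probability at least $1-3\delta/4$, some candidate has squared error at most $\epsilon/2$.

We have $\dim V_{T+1}\le(r+1)^{T+1}$ and $\dim U_B\le2k+r|\mathcal Z|^2$. The number of candidates is therefore bounded in terms of $k,L,M,\gamma,\epsilon,\delta$.

The candidates are independent of the third batch. For a candidate $\Theta=BA'^\top$, the loss $\|y-f_\Theta(x)\|^2$ has mean $\|f_\Theta-f_\Delta\|_2^2+\mathbb E\|\nu\|^2$. Its variance is at most $K$, because
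$$\|y-f_\Theta(x)\|\le LM\big(\|z^*\|+\|A'^\top x\|\big)+\|\nu\|.$$
For $C$ large, Chebyshev's inequality and a union bound place all empirical losses within $\epsilon/4$ of their means, with probability at least $1-\delta/4$. The selected candidate then has squared error at most $\epsilon$. ∎

## A5 Proof of Theorem 4.9

In this section $K$ may also depend on $\kappa$. Write $E=\Theta-\Delta$ and $J_i=J((W_0+\Delta)x_i)$. Define the positive semidefinite operator
$$\mathcal HE=\frac1n\sum_iJ_i^\top J_i\,E\,x_ix_i^\top .$$
Let $\mathcal T_\Theta$ be the orthogonal projector onto the tangent space of the rank-$k$ matrices at $\Theta$.

**Concentration.** For every $\iota>0$ there are $C$ and $r_*>0$ such that, for $n\ge Cd$, the following hold with probability at least $1-\delta/2$:

1. $\|\frac1n\sum_ix_ix_i^\top\|\le4$, and hence $\|\mathcal H\|\le4L^2$.
2. $\langle E',\mathcal HE'\rangle\ge\frac{\kappa^2}2\|E'\|_F^2$ for all $E'$ in the range of $\mathcal T_\Delta$.
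3. $\|\nabla\hat{\mathcal L}(\Theta)-\mathcal HE\|_F\le\iota\|E\|_F$ whenever $\|E\|_F\le2r_*$.

We use the fact that an $m\times d$ standard Gaussian matrix has norm at most $\sqrt m+\sqrt d+t$, except with probability $e^{-t^2/2}$. This gives item 1.

For item 2, differentiating (6) along rank-$k$ curves through $\Delta$ gives $\mathbb E\|J_iE'x_i\|^2\ge\kappa^2\|E'\|_F^2$. For $\|E'\|_F=1$, these variables have sub-exponential norm $O(L^2)$. The tangent space has dimension at most $2kd$. Bernstein's inequality and a $\frac14$-net of its unit sphere [18] give the claim.

For item 3, let $w_i=\min(1,\|Ex_i\|)$. Along the segment from $(W_0+\Delta)x_i$ to $(W_0+\Theta)x_i$, the Jacobian stays within $2Lw_i$ of $J_i$. By Cauchy–Schwarz,
$$\|\nabla\hat{\mathcal L}(\Theta)-\mathcal HE\|_F\le4L^2\,\Big\|\frac1n\sum_iw_ix_ix_i^\top\Big\|\,\|E\|_F .$$
If $\|E\|_F^2\le b^3/4$, item 1 shows that at most $bn$ of the $w_i$ exceed $b$. Take a union bound over the at most $(e/b)^{bn}$ possible index sets. Uniformly in $E$, the middle factor is then $O(b\log(e/b)+d/n)$. Choosing $b$ small and $C$ large gives item 3.

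**Contraction.** Suppose $\Theta=BA^\top$ with $\|A\|,\|B\|\le2M$ and $\|E\|_F\le r_*\le\min(1,\kappa/2)$. Then $\sigma_k(\Theta)\ge\kappa/2$, so $\sigma_k(A),\sigma_k(B)\ge\kappa/(4M)$.

Let $P_A,P_B$ project onto the ranges of $A,B$, and let $\Delta^\dagger$ be the pseudoinverse. Then
$$\|E-\mathcal T_\Theta E\|_F=\|P_B^\perp E\,\Delta^{\dagger}E\,P_A^\perp\|_F\le\|E\|_F^2/\kappa .$$
In the same way, $\|E-\mathcal T_\Delta E\|_F\le2\|E\|_F^2/\kappa$. Put $Y=\mathcal HE$ and $\mathcal V=\langle E,Y\rangle$. For small $r_*$, items 1 and 2 give
$$\tfrac{\kappa^2}4\|E\|_F^2\le\mathcal V\le4L^2\|E\|_F^2,\qquad \|\mathcal T_\Theta Y\|_F\,\|E\|_F\ge\langle Y,\mathcal T_\Theta E\rangle\ge\tfrac{\kappa^2}8\|E\|_F^2 .$$
Consequently,
$$\|YA\|_F^2+\|B^\top Y\|_F^2\ge\big(\tfrac\kappa{4M}\big)^2\|\mathcal T_\Theta Y\|_F^2\ge\|E\|_F^2/K .$$

For small $s$, item 3 shows that one iteration of (5) replaces $E$ by $E-s(YAA^\top+BB^\top Y)$, up to an error of norm $Ks(s+\iota)\|E\|_F$. The new value of $\mathcal V$ is thus at most
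$$\mathcal V-2s\big(\|YA\|_F^2+\|B^\top Y\|_F^2\big)+Ks(s+\iota)\|E\|_F^2\le(1-s/K)\,\mathcal V,$$
once $s$ and $\iota$ are small enough.

Each iteration moves the factors by at most $Ks\|E\|_F$. As long as the hypotheses of this paragraph hold, $\|E_t\|_F\le K(1-s/K)^{t/2}\|E_0\|_F$, and the total movement is at most $K\|E_0\|_F$.

By Theorem 4.7 and (6), with probability at least $1-\delta/2$ we have $\|E_0\|_F\le\sqrt\epsilon/\kappa$. Also $\|A_0\|\le1$ and $\|B_0\|\le M$. For small $\epsilon$, the hypotheses therefore persist by induction. ∎

## A6 Proof of Theorem 4.10

We use the standard correlation argument; see [17]. Let $W_0=e_1^\top$, and let $u,v$ be independent uniform unit vectors orthogonal to $e_1$. Consider targets $f_u$ with values in $[-1,1]$ and $\|f_u\|_2^2\ge2\epsilon$. The labels $y=\pm1$ have conditional mean $f_u(x)$.

Let $\chi=\sup_u\mathbb E_v|\langle f_u,f_v\rangle|$. For $\|\psi\|_2\le1$ and $b_u=\langle f_u,\psi\rangle$,
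$$(\mathbb Eb_u^2)^2=\langle\mathbb E[b_uf_u],\psi\rangle^2\le\mathbb E\big[b_ub_v\langle f_u,f_v\rangle\big]\le\chi\,\mathbb Eb_u^2 .$$
Hence $\mathbb Eb_u^2\le\chi$.

Every query has the form $\phi_0(x)+y\phi_1(x)$ with $|\phi_1|\le1$. Fix the randomness of the learner, and consider the run in which each answer is $\mathbb E\phi_0$. All these answers are valid, except for a set of $u$ of measure at most $N\chi/t^2$.

The output $\hat f$ of this run does not depend on $u$. It has squared error at most $\epsilon$ only if the projection of $f_u$ onto its span has squared norm at least $\epsilon$. This has probability at most $\chi/\epsilon$. A successful learner therefore needs
$$N/t^2\ge\frac2{3\chi}-\frac1\epsilon .$$

(a) Choose a nonzero, smooth, compactly supported $\sigma:\mathbb R\to[-1,1]$ that is orthogonal, in Gaussian $L^2$, to all polynomials of degree less than $2a$. Such a function exists because these are finitely many linear conditions. Put
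$$b=\sqrt{\theta^2-1},\qquad F(h)=\sigma(h/b),\qquad \Delta=(bu-e_1)^\top,\qquad \epsilon=\|\sigma\|_2^2/2.$$
Then $\|\Delta\|=\theta$ and $f_u(x)=\sigma(u^\top x)$. The Hermite expansion gives $|\langle f_u,f_v\rangle|\le|u^\top v|^{2a}$. Hence $\chi\le(2a/(d-1))^a$.

(b) Put $\Delta=u^\top/2$. Then $\|f_u\|_2^2\ge1/2$, and
$$\langle f_u,f_v\rangle=\tfrac12e^{-\omega^2\|u-v\|^2/8}+\tfrac12e^{-\omega^2(2+\|u+v\|^2/8)} .$$
This is at most $e^{-\omega^2/8}$ unless $u^\top v>1/2$, an event of probability at most $e^{-(d-1)/8}$. Hence $\chi\le2e^{-\min(\omega^2,\,d-1)/8}$. ∎

## A7 Proofs of the Propositions

**Proof of Proposition 4.2.** For a Lipschitz map $G$, the Hermite expansion gives
$$\mathbb E\|G(h)-G(h')\|^2\le2\tau^2\,\mathbb E\|\nabla G\|_F^2.$$
We apply this to $G=D_tF$, whose Jacobian is $J(h+t)-J(h)$.

(a) Here $\|\nabla G\|_F^2\le4cL_0^2$.

(b) It suffices to show $\|J(h+t)-J(h)\|_F\le\beta\|t\|$, with $\beta$ independent of the widths. Affine maps have $\beta=0$. A coordinatewise activation has a diagonal Jacobian, so $\beta=\sup|\sigma''|$. The constants add under sums. If $F_i$ has constants $(L_i,\beta_i)$, the chain rule shows that $F_1\circ F_2$ has constants $(L_1L_2,\ \beta_1L_2^2+L_1\beta_2)$.

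(c) The increment of hidden unit $j$ is
$$(W_1t)_j\int_0^1\mathbf 1\{(W_1h+b+sW_1t)_j>0\}\,ds.$$
A fixed hyperplane separates a $\tau$-pair with probability at most $\arcsin(\tau)/\pi\le\tau/2$. This follows from Rice's formula for the path $h\cos s+g\sin s$. By Jensen's inequality, the left side of (4) is at most $\|W_2\|^2\|W_1t\|^2\tau/2$. ∎

**Proof of Proposition 2.1.** Take $W_0=e_1^\top$, $\Delta=\theta e_1^\top$, and
$$F(h)=\sin^2\!\Big(\frac{\pi\log h}{\log(1+\theta)}\Big)\ \text{ for }h\ge1,\qquad F(h)=0\ \text{ for }h<1 .$$
Both $F$ and $F'$ are Lipschitz. The gradient at $\Theta=0$ on a sample is
$$2\big(F(x_1)-F((1+\theta)x_1)\big)F'(x_1)\,x^\top.$$
The difference vanishes for $x_1\ge1$, and $F'(x_1)$ vanishes for $x_1\le1$. The error is nonzero for $x_1\in(1/(1+\theta),1)$. This proves the proposition.

We also check that the instance satisfies the hypotheses of Theorem 4.9. Only (6) needs an argument. By rotation invariance, $\|f_\Theta-f_\Delta\|_2$ depends only on the first coordinate of $\Theta$ and the norm of the remaining coordinates. It vanishes only at $\Theta=\Delta$, because the support of $f_\Theta$ is $\{x:(W_0+\Theta)x\ge1\}$. It grows linearly near $\Delta$, because $\mathbb E[F'((1+\theta)x_1)^2xx^\top]$ is positive definite. Compactness in these two parameters gives (6), with $\kappa$ independent of $d$. ∎
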